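# A SHORT PROOF OF THE ORACLE INEQUALITY AND OF UNIFORM INFERENCE IN HIGH-DIMENSIONAL CORRELATED RANDOM EFFECTS PANELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock (2016) gave an oracle inequality for the Lasso, and uniformly valid confidence bands for its desparsified version, in panel data models with correlated random effects. We give short, self-contained proofs of both results. The Gram matrix is handled by a union bound over integer vectors, without nets or chaining. One deterministic lemma controls both the Lasso and the approximate inverse of the Gram matrix. The robust variance estimator then requires only a triangle inequality. The inference theorem is obtained under weaker growth conditions. The argument also closes a gap in the original proof of the oracle inequality when the Mundlak-Chamberlain coefficients have large $\ell_1$-norm.

*Keywords:* Panel data, Lasso, oracle inequality, weak sparsity, desparsified Lasso, uniform inference, Maurey's method.

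*JEL-codes:* C01, C10, C23.

## 1. INTRODUCTION

Consider the panel data model
$$y_{i,t}=x_{i,t}'\beta^*+c_i^*+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$
where $x_{i,t}\in\mathbb R^p$ has a time varying subvector $v_{i,t}\in\mathbb R^{p_v}$. With $X_i=(x_{i,1},\dots,x_{i,T})'$, the unobserved effect follows the Mundlak-Chamberlain specification
$$c_i^*=\alpha^*+\sum_{t=1}^T\phi_t^{*\prime}v_{i,t}+a_i,\qquad E(a_i\mid X_i)=0.\tag{2}$$
The number of parameters, $d=1+Tp_v+p$, may far exceed $N$.

Kock (2016) has two principal results for this model: an oracle inequality (his Theorem 1) and, resting on it, a theorem on uniformly valid inference (his Theorem 5). We prove both from scratch. The deepest outside result used is Lyapunov's central limit theorem. There are three simplifications.

1. Every vector is a multiple of the mean of a random integer vector. Concentration of the Gram matrix on finitely many integer vectors therefore gives a lower bound on all of $\mathbb R^d$. No theorem on sparse or restricted eigenvalues is needed.
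2. We compare each nodewise regression with a *random* multiple of the corresponding row of the precision matrix. Consistency of the residual variance is then one coordinate of the Lasso error bound and needs no separate analysis.
3. The robust standard error is the empirical norm of $N$ scalar scores, and one envelope bounds the errors in all of them. This removes the prediction error bounds, the $\ell_2$-rates for the approximate inverse and the concentration inequalities for fourth order products.

### 1.1. Related literature

Lemma 1 below is a version of the usual cone argument of Bickel et al. (2009) and Negahban et al. (2012). Lower bounds of the type in Lemma 3 are also known. They have been proved by Gaussian comparison (Raskutti et al., 2010), by nets and convex hull arguments (Loh and Wainwright, 2012; Rudelson and Zhou, 2013) and by generic chaining (Liaw et al., 2017).

The closest proof is that of Oliveira (2016); see also Lecué and Mendelson (2017). Oliveira controls all sparse vectors by a PAC-Bayesian inequality and passes to general vectors by Maurey's sampling method (Pisier, 1981). We borrow the sampling step. Since it produces only finitely many vectors, the first step can be dropped. A similar finite grid appears in quadratic optimization (Bomze and de Klerk, 2002).

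Desparsification is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Kock's analysis follows van de Geer et al. (2014) and Caner and Kock (2018). The nodewise first order condition (7) is known; see Janková and van de Geer (2017). Voltarelli and Oliveira (2026) estimate a row of the precision matrix directly by a Lasso-type problem, and observe that the nodewise estimator solves a closely related one. Our second simplification is in that spirit, while keeping Kock's estimator unchanged.

Bühlmann and van de Geer (2015) work with scalar scores in the sandwich variance for bounded designs. Chiang et al. (2019) relax Kock's growth conditions in another panel model. The rate in A3 below is thus familiar, and our contribution is the proof.

Section 2 fixes notation. Sections 3 and 4 state the two theorems, and Section 5 concludes. The proofs are in the appendix.

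## 2. SETUP AND NOTATION

### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$-, $\ell_1$- and $\ell_\infty$-norms, and $\|\cdot\|_0$ for the number of non-zero entries. The $k$th unit vector is $e_k$, the smallest eigenvalue is $\phi_{\min}$, and $\Phi$ is the standard normal distribution function. The subgaussian norm is
$$\|U\|_{\psi_2}=\inf\{k>0:Ee^{U^2/k^2}\le2\}.$$
As in Kock (2016), $T$ is fixed and limits are taken as $N\to\infty$. Dimensions and distributions may change with $N$.

### 2.2. The stacked model

Put $z_{i,t}=(1,v_{i,1}',\dots,v_{i,T}',x_{i,t}')'$, $\phi^*=(\alpha^*,\phi_1^{*\prime},\dots,\phi_T^{*\prime})'$, $\gamma^*=(\phi^{*\prime},\beta^{*\prime})'$ and $u_{i,t}=a_i+\epsilon_{i,t}$. Stacking (1) and (2) gives $y=Z\gamma^*+u$. Define
$$\hat\Gamma=\frac{Z'Z}{NT},\qquad \Gamma=E\hat\Gamma,\qquad \xi=\frac{Z'u}{NT},\qquad \kappa=\phi_{\min}(\Gamma).$$
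Because of the intercept, $\kappa\le\Gamma_{1,1}=1$. In statements that are uniform in $\gamma^*$, the pair $(Z,u)$ is held fixed, and suprema are understood in outer probability.

## 3. AN ORACLE INEQUALITY

Let $\hat\gamma$ be any minimizer of $\frac1{2NT}\|y-Z\gamma\|^2+\mu\|\gamma\|_1$, where $\mu$ is Kock's $\mu_{N,T}$. The first order condition is
$$\hat\Gamma(\hat\gamma-\gamma^*)+\mu\hat\zeta=\xi,\qquad \|\hat\zeta\|_\infty\le1,\qquad \hat\zeta_k\hat\gamma_k=|\hat\gamma_k|\ \text{ for all }k.\tag{3}$$
We assume the following.

- **A1** The $(X_i,a_i,\epsilon_{i,1},\dots,\epsilon_{i,T})$ are i.i.d. across $i$, and $E(\epsilon_{i,t}\mid X_i,c_i^*)=0$.
- **A2** For a constant $L\ge1$, the variables $a_1$, $\epsilon_{1,t}$ and $b'x_{1,t}$ have subgaussian norm at most $L$, for all $t$ and all $\|b\|\le1$.

These are Kock's assumptions as he uses them. Independence and subgaussianity of the $a_i$ are not in his list, but the proof of his Lemma 2 invokes them. Heteroskedasticity and arbitrary dependence over time are allowed.

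Since $z_{i,t}$ consists of $T+2$ blocks, the constant $K=2L\sqrt{T+2}$ satisfies
$$\|b'z_{i,t}\|_{\psi_2}\le K\|b\|,\qquad \|u_{i,t}\|_{\psi_2}\le K,\qquad b'\Gamma b\le K^2\|b\|^2.\tag{4}$$
Moreover, $E(z_{i,t}u_{i,t})=0$ by A1 and (2).

**Theorem 1.** *Assume A1, A2 and $\kappa>0$. Let $a_{N,T}\ge1$ be such that $r=\sqrt{a_{N,T}\log(d)/N}\le1$, and take $\mu=4r$. Suppose that $4r\sqrt{s_1}\le\kappa$, let $R\ge0$, and put $\omega=\min\{1,\kappa/(rR)\}$, with $\omega=1$ if $R=0$. For a constant $B>0$ depending only on $K$, with probability at least*
$$1-2d^{\,1-Ba_{N,T}}-16d^{\,2-B\omega a_{N,T}}$$
*the bound*
$$\|\hat\gamma-\gamma^*\|\le\frac{16\,r\sqrt{s_1}}{\kappa}+8\sqrt{\frac{rR}{\kappa}}\tag{5}$$
*holds simultaneously for all $\gamma^*$ with $\|\beta^*\|_0\le s_1$ and $\|\phi^*\|_1\le R$.*

Kock assumes $64rs_1\le\kappa$ and $16rR\le1$, and has 24 in place of 16 in (5). His first condition implies ours, and his second gives $\omega\ge\min\{1,16\kappa\}$. His probability bound $1-Ad^{1-B'a_{N,T}}-Ad^{2-B'a_{N,T}}$ therefore follows with $A=16$ and $B'=B\min\{1,16\kappa\}$.

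The condition $r\le1$ is automatic when $s_1\ge1$. For $s_1=0$ it is implicit in the original proof and cannot be omitted. Indeed, if $\gamma^*=0$, then (5) with $R=0$ says that $\|\xi\|_\infty\le4r$, and for Gaussian data $\xi$ has only exponential tails.

Our probability does not involve $\kappa$ when $rR\le\kappa$, which includes every case in which (5) yields consistency. In general some dependence on $\kappa$ is unavoidable. Section 6.3 shows this by an example, which also locates the gap in the original proof.

## 4. UNIFORMLY VALID CONFIDENCE BANDS

### 4.1. Constructing $\hat\Theta$

Let $\Theta=\Gamma^{-1}$ have columns $\Theta_j$, and put $s_j=\|\Theta_j\|_0$. The nodewise regression of the $j$th column of $Z$ on the others can be written as
$$\hat C_j\in\operatorname*{argmin}_{C\in\mathbb R^d:\ C_j=1}\Big\{C'\hat\Gamma C+2\lambda_j\sum_{k\ne j}|C_k|\Big\},\qquad
\hat\tau_j^2=\hat C_j'\hat\Gamma\hat C_j+\lambda_j\sum_{k\ne j}|\hat C_{j,k}|.\tag{6}$$
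Let $\hat\Theta$ have $j$th row $\hat\Theta_j'=\hat C_j'/\hat\tau_j^2$. The desparsified Lasso is
$$\hat b=\hat\gamma+\hat\Theta Z'(y-Z\hat\gamma)/(NT)=\hat\gamma+\mu\hat\Theta\hat\zeta .$$

We need two facts about (6). First, comparison with $C=e_j$ gives $\hat\tau_j^2\le\hat\Gamma_{j,j}$. Second, the first order condition says that $\hat\Gamma\hat C_j+\lambda_j\zeta^j$ is a multiple of $e_j$, for some $\zeta^j$ with $\|\zeta^j\|_\infty\le1$, $\zeta^j_j=0$ and $\zeta^j_k\hat C_{j,k}=|\hat C_{j,k}|$ for $k\ne j$. The inner product with $\hat C_j$ identifies the multiple:
$$\hat\Gamma\hat C_j+\lambda_j\zeta^j=\hat\tau_j^2e_j.\tag{7}$$

### 4.2. Confidence bands

With $\hat u_{i,t}=y_{i,t}-z_{i,t}'\hat\gamma$, define
$$\Gamma_{zu}=\frac1{T^2}E\Big(\sum_tz_{1,t}u_{1,t}\Big)\Big(\sum_tz_{1,t}u_{1,t}\Big)',\qquad
\hat\Gamma_{zu}=\frac1{NT^2}\sum_i\Big(\sum_tz_{i,t}\hat u_{i,t}\Big)\Big(\sum_tz_{i,t}\hat u_{i,t}\Big)'.$$
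Let $\rho$ be a deterministic vector with $\|\rho\|=1$ and support $H$, and put
$$\sigma^2=\rho'\Theta\Gamma_{zu}\Theta\rho,\qquad \hat\sigma^2=\rho'\hat\Theta\hat\Gamma_{zu}\hat\Theta'\rho .$$
Finally, let $\mathcal B(s)=\{\gamma^*:\|\gamma^*\|_0\le s\}$, $\bar s=\max\{s,\max_{j\in H}s_j\}$ and $r_0=\sqrt{\log(d)/N}$.

- **A3** a) $\bar s\log(d)/\sqrt N\to0$. b) $\phi_{\min}(\Gamma)$ and $\phi_{\min}(\Gamma_{zu})$ are at least a constant $\kappa_0>0$, and $|H|$ is bounded.

Kock's A3 implies this. His conditions $s_j\log^{5/2}(d\vee N)/\sqrt N\to0$ and $s^{1/2}s_j\log(d\vee N)/\sqrt N\to0$ are not needed.

**Theorem 2.** *Assume A1–A3. Let $\mu$ and $\lambda_j$, $j\in H$, be $O(r_0)$ and at least $C_0r_0$, for a sufficiently large constant $C_0$ depending only on $K$ and $\kappa_0$. Then*
$$\sup_{x\in\mathbb R}\ \sup_{\gamma^*\in\mathcal B(s)}\Big|P\Big(\frac{\sqrt N\rho'(\hat b-\gamma^*)}{\hat\sigma}\le x\Big)-\Phi(x)\Big|\to0,\tag{8}$$
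$$\sup_{\gamma^*\in\mathcal B(s)}|\hat\sigma^2-\sigma^2|=o_p(1).\tag{9}$$
*For $\rho=e_j$ and $\alpha\in(0,1)$, the interval $I_j$ with endpoints $\hat b_j\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt N$ satisfies*
$$\inf_{\gamma^*\in\mathcal B(s)}P(\gamma_j^*\in I_j)\to1-\alpha,\qquad \sup_{\gamma^*\in\mathcal B(s)}\operatorname{diam}(I_j)=O_p(N^{-1/2}).\tag{10}$$

These are the four conclusions of Kock's Theorem 5. The penalties are those of his proof, whose Lemma 6 also needs them to be sufficiently large multiples of $r_0$.

## 5. CONCLUSION

Both theorems follow from one deterministic lemma and one scalar concentration inequality. For inference, it is enough that $\hat\gamma$ and the relevant rows of $\hat\Theta$ have $\ell_1$-error $o_p(1/\sqrt{\log d})$. This single fact handles both the bias and the standard error.

## 6. APPENDIX

### 6.1. The oracle inequality

We first give a deterministic bound under the condition
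$$\Delta'\hat\Gamma\Delta\ \ge\ \kappa\|\Delta\|^2-\delta\|\Delta\|\,\|\Delta\|_1\qquad\text{for all }\Delta\in\mathbb R^d,\tag{11}$$
and then bound the probability of (11).

**Lemma 1.** *Assume (11). Let $S\subseteq\{1,\dots,d\}$ have $|S|\le s$, where $8\delta\sqrt s\le\kappa$. Let $\nu>0$, and let $\pi,\hat\pi,\zeta\in\mathbb R^d$ satisfy $\|\pi_{S^c}\|_1\le R$, $\|\zeta\|_\infty\le1$, $\zeta_k\hat\pi_k=|\hat\pi_k|$ for $k\notin S$, and*
$$\|\hat\Gamma(\hat\pi-\pi)+\nu\zeta\|_\infty\le\nu/2.$$
*Then*
$$\|\hat\pi-\pi\|\le\frac{4\nu\sqrt s+8\delta R}{\kappa}+2\sqrt{\frac{\nu R}\kappa}.$$
*If $R=0$, then also $\|\hat\pi-\pi\|_1\le16\nu s/\kappa$.*

*Proof.* Put $\Delta=\hat\pi-\pi$ and $W=\sqrt s\|\Delta\|+R$. For $k\in S$ we have $\zeta_k\Delta_k\ge-|\Delta_k|$. For $k\notin S$ we have $\zeta_k\Delta_k\ge|\hat\pi_k|-|\pi_k|\ge|\Delta_k|-2|\pi_k|$. Hence $\zeta'\Delta\ge\|\Delta\|_1-2W$. Since $\Delta'(\hat\Gamma\Delta+\nu\zeta)\le\frac\nu2\|\Delta\|_1$,
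$$\Delta'\hat\Gamma\Delta+\tfrac\nu2\|\Delta\|_1\le2\nu W.\tag{12}$$
Both terms on the left are non-negative. So $\|\Delta\|_1\le4W$, and (11) gives $\kappa\|\Delta\|^2\le(2\nu+4\delta\|\Delta\|)W$. Using $4\delta\sqrt s\le\kappa/2$, we obtain
$$\kappa\|\Delta\|^2\le(4\nu\sqrt s+8\delta R)\|\Delta\|+4\nu R.$$
The first claim follows because $x^2\le b_1x+b_2$ with $b_1,b_2\ge0$ implies $x\le b_1+\sqrt{b_2}$. The second follows from $\|\Delta\|_1\le4W$. $\square$

The next lemma is Bernstein's inequality, with its standard proof. Put $c=1/(4K^4)$.

**Lemma 2.** *Assume A1 and A2. For fixed $b,\tilde b\in\mathbb R^d$ of norm one and $0<x\le1$, each of $|b'(\hat\Gamma-\Gamma)\tilde b|$ and $|b'\xi|$ exceeds $x$ with probability at most $2e^{-cNx^2}$.*

*Proof.* By (4), each quantity equals $K^2|N^{-1}\sum_i(V_i-EV_i)|$ for i.i.d. variables $V_i=T^{-1}\sum_tU_{i,t}\tilde U_{i,t}$ whose factors have subgaussian norm at most one. The inequality $e^{|U\tilde U|}\le\frac12(e^{U^2}+e^{\tilde U^2})$ and convexity give $Ee^{|V_i|}\le2$. For $|\lambda|\le1$, the exponential series yields
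$$Ee^{\lambda V_i}\le1+\lambda EV_i+\lambda^2E(e^{|V_i|}-1)\le e^{\lambda EV_i+\lambda^2}.$$
Apply Markov's inequality to $\exp(\lambda\sum_i(V_i-EV_i))$ with $\lambda=\pm x/(2K^2)$. $\square$

**Lemma 3.** *Assume A1 and A2. For every $\delta>0$, (11) holds with probability at least $1-16d^2e^{-cN\delta^2/9}$.*

*Proof.* Let $\mathcal W_m$ be the set of sums of $m$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, repetitions allowed. It has at most $(2d)^m$ elements. Consider the event
$$|w'(\hat\Gamma-\Gamma)\tilde w|\le\tfrac\delta3\sqrt m\,\|w\|\,\|\tilde w\|\qquad\text{for all }1\le m\le9/\delta^2\text{ and }w,\tilde w\in\mathcal W_m.\tag{13}$$
Put $q=4d^2e^{-cN\delta^2/9}$. We may assume $q\le1/2$, since otherwise the claim is empty. By Lemma 2 and a union bound, (13) fails with probability at most $2\sum_{m\ge1}q^m\le4q$.

Fix a sample satisfying (13). By homogeneity it suffices to verify (11) when $\|\Delta\|_1=1$. If $\|\Delta\|\le\delta$, the right side of (11) is non-positive because $\kappa\le1$. Otherwise take $m=\lceil\|\Delta\|^{-2}\rceil$. As $\|\Delta\|\le1$, we have $m\le2\|\Delta\|^{-2}\le9/\delta^2$.

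Let $w$ be a sum of $m$ independent vectors, each equal to $\operatorname{sign}(\Delta_k)e_k$ with probability $|\Delta_k|$, and let $\tilde w$ be an independent copy. Write $E_*$ for expectation over these draws. Then
$$E_*w=m\Delta,\qquad E_*\|w\|^2=m+m(m-1)\|\Delta\|^2\le2m^2\|\Delta\|^2.$$
Averaging (13) gives
$$|\Delta'(\hat\Gamma-\Gamma)\Delta|=\frac{|E_*\,w'(\hat\Gamma-\Gamma)\tilde w|}{m^2}\le\frac{2\delta}3\sqrt m\,\|\Delta\|^2\le\frac{2\sqrt2}{3}\,\delta\|\Delta\|\le\delta\|\Delta\|.$$
Together with $\Delta'\Gamma\Delta\ge\kappa\|\Delta\|^2$, this is (11). $\square$

*Proof of Theorem 1.* Take $\delta=r\sqrt\omega/2$ and $B=c/36$. By Lemmas 2 and 3, both $\|\xi\|_\infty\le r$ and (11) hold with the stated probability. This event does not involve $\gamma^*$.

We have $8\delta\sqrt{s_1}\le4r\sqrt{s_1}\le\kappa$. By (3), Lemma 1 applies with $\pi=\gamma^*$, $\hat\pi=\hat\gamma$, $\nu=4r$, and $S$ the positions of the non-zero entries of $\beta^*$. It gives
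$$\|\hat\gamma-\gamma^*\|\le\frac{16r\sqrt{s_1}}\kappa+4\sqrt\omega\,\frac{rR}\kappa+4\sqrt{\frac{rR}\kappa}.$$
By the definition of $\omega$, the middle term is at most the last. $\square$

### 6.2. Uniform inference

Under A3, $r_0\to0$. Lemma 2 and a union bound give, for each fixed $M$, all large $N$ and every deterministic $b$,
$$P(\|\xi\|_\infty>Mr_0)\le2d^{1-cM^2},\qquad P\big(\|(\hat\Gamma-\Gamma)b\|_\infty>Mr_0\|b\|\big)\le2d^{1-cM^2}.\tag{14}$$
As $d\ge2$, these two norms are $O_p(r_0)$ and $O_p(r_0\|b\|)$.

**Lemma 4.** *Under the conditions of Theorem 2, $\sup_{\gamma^*\in\mathcal B(s)}\|\hat\gamma-\gamma^*\|_1$ and $\max_{j\in H}\|\hat\Theta_j-\Theta_j\|_1$ are $o_p(1/\sqrt{\log d})$.*

*Proof.* Since $\Gamma\Theta_j=e_j$, equation (7) can be put in the same form as (3):
$$\hat\Gamma(\hat C_j-\hat\tau_j^2\Theta_j)+\lambda_j\zeta^j=\hat\tau_j^2(\Gamma-\hat\Gamma)\Theta_j.\tag{15}$$
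Here $\|\Theta_j\|\le1/\kappa_0$. By (4) and Lemma 2, $\hat\tau_j^2\le\hat\Gamma_{j,j}\le2K^2$ for all $j\in H$ with probability tending to one. We claim that
$$\sup_{\gamma^*\in\mathcal B(s)}\|\hat\gamma-\gamma^*\|_1+\max_{j\in H}\|\hat C_j-\hat\tau_j^2\Theta_j\|_1=o_p(1/\sqrt{\log d}).\tag{16}$$
Passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$.

If $d$ is constant, then $\phi_{\min}(\hat\Gamma)\ge\kappa_0/2$ with probability tending to one. The penalty terms and the right sides in (3) and (15) are $o_p(1)$, uniformly in $\gamma^*$, so (16) follows.

If $d\to\infty$, take $M=\sqrt{2/c}$ and $C_0=4K^2M/\kappa_0$. By (14), with probability tending to one the right sides of (3) and (15) have sup-norms at most $\mu/2$ and $\lambda_j/2$. Since $\bar s\log(d)/N\to0$, Lemma 3 shows that (11) holds with $\delta=\kappa/(8\sqrt{\bar s})$, also with probability tending to one. Apply Lemma 1 with $R=0$ to $(\pi,\hat\pi)=(\gamma^*,\hat\gamma)$ and to $(\pi,\hat\pi)=(\hat\tau_j^2\Theta_j,\hat C_j)$. In the second case $S$ is the support of $\Theta_j$, which contains $j$. The left side of (16) is then $O(\bar sr_0)$, and A3 gives (16).

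The $j$th coordinate of $\hat C_j-\hat\tau_j^2\Theta_j$ is $1-\hat\tau_j^2\Theta_{j,j}$. Thus (16) gives $\hat\tau_j^2\Theta_{j,j}\to1$ in probability. As $\Theta_{j,j}\le1/\kappa_0$, we have $\hat\tau_j^2\ge\kappa_0/2$ with probability tending to one. Dividing $\hat C_j-\hat\tau_j^2\Theta_j$ by $\hat\tau_j^2$ completes the proof. $\square$

*Proof of Theorem 2.* Put $\theta=\Theta\rho$ and $\hat\theta=\hat\Theta'\rho$. By (4) and A3, $K^{-2}\le\|\theta\|\le1/\kappa_0$. Since $|H|$ is bounded, Lemma 4 gives
$$\eta:=\sqrt{\log d}\,\Big(\|\hat\theta-\theta\|_1+\sup_{\gamma^*\in\mathcal B(s)}\|\hat\gamma-\gamma^*\|_1\Big)=o_p(1).$$
Define scores and an envelope by
$$g_i=\frac1T\sum_t(\theta'z_{i,t})u_{i,t},\qquad \hat g_i=\frac1T\sum_t(\hat\theta'z_{i,t})\hat u_{i,t},\qquad F_i=\max_t\max\Big\{|u_{i,t}|,\ |\theta'z_{i,t}|,\ \frac{\|z_{i,t}\|_\infty}{\sqrt{\log d}}\Big\}.$$
For $x\ge K$,
$$P\big(\|z_{i,t}\|_\infty>x\sqrt{\log d}\big)\le2d^{1-x^2/K^2}\le2^{2-x^2/K^2}.$$
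With (4), this shows that every moment of $F_i$ is bounded uniformly in $N$.

The $g_i$ are i.i.d., do not involve $\gamma^*$, and satisfy $Eg_i=0$, $Eg_i^2=\sigma^2\ge\kappa_0K^{-4}$ and $|g_i|\le F_i^2$. In particular, $\sigma$ is bounded. Lyapunov's theorem and Chebyshev's inequality give
$$G_N:=\frac1{\sigma\sqrt N}\sum_ig_i\ \xrightarrow{d}\ N(0,1),\qquad \frac1N\sum_ig_i^2-\sigma^2=o_p(1).\tag{17}$$

*Step 1: the standard error.* By Hölder's inequality, $|(\hat\theta-\theta)'z_{i,t}|$ and $|\hat u_{i,t}-u_{i,t}|$ are both at most $\eta F_i$. Hence $|\hat g_i-g_i|\le(2\eta+\eta^2)F_i^2$. Since $\hat\sigma^2=N^{-1}\sum_i\hat g_i^2$, the triangle inequality in $\mathbb R^N$ gives
$$\Big|\hat\sigma-\Big(\frac1N\sum_ig_i^2\Big)^{1/2}\Big|\le(2\eta+\eta^2)\Big(\frac1N\sum_iF_i^4\Big)^{1/2}.$$
The right side does not depend on $\gamma^*$ and is $o_p(1)$ by Markov's inequality. With (17), this proves (9).

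*Step 2: the numerator.* We have $\rho'(\hat b-\gamma^*)=\theta'\Gamma(\hat\gamma-\gamma^*)+\mu\hat\theta'\hat\zeta$. Substituting for $\mu\theta'\hat\zeta$ from (3),
$$\rho'(\hat b-\gamma^*)=\theta'\xi-\theta'(\hat\Gamma-\Gamma)(\hat\gamma-\gamma^*)+\mu(\hat\theta-\theta)'\hat\zeta .$$
Now $\sqrt N\theta'\xi=\sigma G_N$. Therefore, by (14) and $\mu=O(r_0)$,
$$\sup_{\gamma^*\in\mathcal B(s)}\big|\sqrt N\rho'(\hat b-\gamma^*)-\sigma G_N\big|\le\frac{\|(\hat\Gamma-\Gamma)\theta\|_\infty+\mu}{r_0}\,\eta=o_p(1).$$

*Step 3: conclusion.* Let $Q=\sqrt N\rho'(\hat b-\gamma^*)/\hat\sigma$. Steps 1 and 2 give $\sup_{\gamma^*\in\mathcal B(s)}|Q-G_N|=o_p(1)$. So for each $\varepsilon>0$, uniformly in $x$ and $\gamma^*$,
$$P(G_N\le x-\varepsilon)-o(1)\le P(Q\le x)\le P(G_N\le x+\varepsilon)+o(1).$$
The distribution function of $G_N$ converges uniformly to $\Phi$, because $\Phi$ is continuous. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (8). The two statements in (10) follow from (8) and (9), respectively. $\square$

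### 6.3. The constants in Theorem 1

Nothing in this subsection is used in the proofs above.

**Dependence on $\kappa$ is necessary.** Let $T=2$, $p=p_v=1$ and $u=0$, so that $d=4$. For small $q>0$, let the $v_{i,t}$ be i.i.d., equal to $\pm\sqrt{\log(1/q)}$ with probability $q/2$ each and zero otherwise. Then A2 holds with $L=1$, and $\kappa=(1-2^{-1/2})\,q\log(1/q)$.

Choose $a_{N,T}$ so that $r=\sqrt\kappa/64$; it exceeds one for large $N$. Let $\phi_1^*=R=1/(16r)$ be the only non-zero parameter. Kock's hypotheses hold, and both his bound and (5) equal $R/2$.

With probability $(1-q)^{2N}$ all $v_{i,t}$ vanish. Then $\hat\gamma=0$ and the error is $R$. A failure probability of at most $Ad^{1-B'a_{N,T}}+Ad^{2-B'a_{N,T}}=20Ae^{-B'Nr^2}$ for all large $N$ therefore forces
$$B'\le-2\log(1-q)/r^2=O\big(1/\log(1/q)\big).$$
This tends to zero with $q$, so $B'$ cannot depend on $L$ and $T$ alone.

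On the same event, $\xi=0$ and, for small $q$, every entry of $\hat\Gamma-\Gamma$ is at most $r$ in absolute value. These are the only properties of the sample used in Kock's proof, so its deterministic step fails here. The fault lies in his display (29), quoted from Negahban et al. (2012), where the tolerance term is multiplied by the penalty. Without that factor, entrywise control leaves a term of order $rR^2/\kappa$ in the squared error. Lemma 3 is what avoids this term.

**For $R\le1$ the constants can be taken to depend on $L$ only.** For coordinate vectors, Lemma 2 holds with $K$ replaced by $2L$. With the corresponding $c$, the event that $\|\xi\|_\infty\le r$ and all entries of $\hat\Gamma-\Gamma$ are at most $r/2$ in absolute value has probability at least $1-2d^{1-ca_{N,T}}-2d^{2-ca_{N,T}/4}$.

Inequality (12) does not use (11), and on this event it gives $\kappa\|\Delta\|^2\le8rW+8rW^2$ for $\Delta=\hat\gamma-\gamma^*$. Under Kock's condition $64rs_1\le\kappa$, and with $R\le1$, this yields
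$$\tfrac34\kappa\|\Delta\|^2\le8r\sqrt{s_1}\,\|\Delta\|+24rR,$$
which implies (5).

## REFERENCES

Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.

Bomze, I. and E. de Klerk (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization* 24, 163–185.

Bühlmann, P. and S. van de Geer (2015). High-dimensional inference in misspecified linear models. *Electronic Journal of Statistics* 9, 1449–1473.

Caner, M. and A. B. Kock (2018). Asymptotically honest confidence regions for high dimensional parameters by the desparsified conservative Lasso. *Journal of Econometrics* 203, 143–168.

Chiang, H., J. Rodrigue, and Y. Sasaki (2019). Post-selection inference in three-dimensional panel data. arXiv:1904.00211.

Janková, J. and S. van de Geer (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* 26, 143–162.

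Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2869–2909.

Kock, A. B. (2016). Oracle inequalities, variable selection and uniform inference in high-dimensional correlated random effects panel data models. *Journal of Econometrics* 195, 71–85. (Numbering above follows the manuscript version.)

Lecué, G. and S. Mendelson (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society* 19, 881–904.

Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer. arXiv:1603.00897.

Loh, P.-L. and M. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics* 40, 1637–1664.

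Negahban, S., P. Ravikumar, M. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* 27, 538–557.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 1175–1194. (The sampling step is Lemma 5.1 of the longer version, arXiv:1312.2903.)

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raskutti, G., M. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11, 2241–2259.

Rudelson, M. and S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory* 59, 3434–3447.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42, 1166–1202.

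Voltarelli, L. and R. I. Oliveira (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* 76, 217–242.
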